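\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{AsmC}{Assumption C}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\topr}{\overset{p}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Null Limit of the Continuity Test in Threshold Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hidalgo, Lee, Lee and Seo on the null distribution of the quasi-likelihood ratio test of a kink against a jump, for dependent data and a fixed or diminishing kink. One global inequality localizes the constrained and unconstrained estimators together, and one expansion evaluates both sums of squares. No preliminary consistency argument and no separate theory of the kink estimator are needed. The argument also yields a closed form for the limit and the validity of the bootstrap.
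\end{abstract}

\noindent JEL Classification: C12, C13, C24.

\noindent Keywords: Continuity Test, Cube Root, Kink, Threshold Regression.

\section{\textbf{INTRODUCTION}}

A threshold regression function either jumps or has a kink at the threshold, and least squares behaves differently in the two cases. Chan (1993) and Hansen (2000) studied the jump. Feder (1975), Chan and Tsay (1998) and Hansen (2017) studied the kink with continuity imposed in the estimation. Hidalgo \textit{et al.} (2019) showed that a kink is located only at the cube root rate when continuity is not imposed.

Following the working paper of Hidalgo \textit{et al.} (2017), Hidalgo, Lee, Lee and Seo (2023), henceforth HLLS, test continuity by comparing the constrained and unconstrained sums of squares. Their main result, Theorem 2 of the arXiv version, is the null limit of this statistic. Their proof, which is the simplest we know of, joins two asymptotic theories. For the unconstrained fit, it starts from consistency, splits the criterion into six terms to obtain rates, and then expands it. Several of these steps, and four maximal inequalities, are imported from Hidalgo \textit{et al.} (2019). For the constrained fit, a second expansion in a different parametrization is imported from Chan and Tsay (1998) and Hansen (2017), who consider a fixed kink.

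The contribution of this paper is a proof that needs neither theory. It rests on two observations. First, a data point whose threshold variable lies outside the search range is never misclassified. These points alone control the regression coefficients, whatever the candidate threshold. This gives a global lower bound for the criterion, which localizes \emph{every} parameter that fits as well as the true one, and hence both estimators. Second, on the resulting local scale, the continuity restriction only freezes some coordinates, one of which is the threshold. The constrained minimum can therefore be read off the unconstrained expansion. Apart from textbook probability, the only outside input is a fourth moment bound for a single sum of $\rho$-mixing variables.

Several ingredients have precedents. Feder (1975) sets aside observations near a kink and recovers its location by intersecting the fitted segments. Passing to the local limit of the restricted set is the method of Chernoff (1954). Hansen (2000) controls threshold processes through fourth moments, the bisection in our Lemma \ref{lem} follows M\'oricz (1976), and the dyadic sum in (\ref{weight}) is in the spirit of Kim and Pollard (1990, Lemma 4.1). What is added here is the global bound, and its use to treat both fits at once.

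Section \ref{sec:model} gives the assumptions. Section \ref{sec:est} states the key proposition, and Section \ref{sec:test} applies it to the test and its bootstrap. The complete proof of the main theorem consists of Appendices \ref{pf:prop}, \ref{pf:main} and \ref{app:lem}.

\section{\textbf{MODEL AND ASSUMPTIONS}}\label{sec:model}

Let $X_i=(1,X_{i2}',Q_i)'\in\mathbb{R}^d$, $\I_i(\tau)=\I\{Q_i>\tau\}$ and $X_i(\tau)=(X_i',X_i'\I_i(\tau))'$. The model is
\[
Y_i=X_i(\tau_0)'\alpha_0+U_i,\qquad \alpha=(\beta',\delta')',\qquad \delta=(\delta_1,\delta_2',\delta_3)',
\]
with $\delta$ partitioned like $X_i$. The parameter $\theta=(\alpha',\tau)'$ ranges over a compact set $\Theta=\Lambda\times\TT$, where $\TT$ is interior to the domain of $Q_i$. The continuity restriction is
\begin{equation}\label{conti}
\delta_1+\delta_3\tau=0,\qquad \delta_2=0.
\end{equation}

\noindent\textbf{Notation}. Put $\mathbf{X}_i=X_i(\tau_0)$, $M=E\mathbf{X}_i\mathbf{X}_i'$, $\Omega=E\mathbf{X}_i\mathbf{X}_i'U_i^2$ and $\sigma^2=EU_i^2$. The density of $Q_i$ is $f$. The conditional means of $X_iX_i'$, $X_iX_i'U_i^2$ and $U_i^2$ given $Q_i=\tau$ are $D(\tau)$, $V(\tau)$ and $\sigma^2(\tau)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_4$ for the $L^4$ norm, and $\Rightarrow$ for weak convergence in the uniform metric on each bounded set. The positive constants $c$ and $C$ may change from line to line.

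\medskip
The conditions are those of HLLS.

\begin{assumption}\label{A1}
The sequence $\{X_i,U_i\}$ is strictly stationary, ergodic and $\rho$-mixing with $\sum_m\rho_m^{1/2}<\infty$, and $E(U_i|\mathcal{F}_{i-1})=0$. The matrices $M$ and $\Omega$ are positive definite. The moments $E\|X_i\|^4$, $E\|X_iU_i\|^4$ and $E|U_i|^{4+\epsilon}$ are finite for some $\epsilon>0$.
\end{assumption}

\begin{assumption}\label{A2}
At $\tau_0$, the functions $f$, $D$ and $V$ are continuous. At every $\tau\in\TT$, the functions $f(\tau)$, $E(X_iX_i'\I\{Q_i\le\tau\})$ and $Var(X_{i2}|Q_i=\tau)$ are continuous and positive (definite). On $\TT$, the functions $f(\tau)$, $E(\|X_i\|^4|Q_i=\tau)$ and $E(\|X_iU_i\|^4|Q_i=\tau)$ are bounded.
\end{assumption}

\begin{AsmC}
The true value $\theta_0$ satisfies (\ref{conti}), and $\delta_{30}=d_{30}n^{-\varphi}$ with $d_{30}\neq0$ and $0\le\varphi<1/2$.
\end{AsmC}

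We spell out three conventions that HLLS leave implicit. The $\sigma$-field $\mathcal{F}_{i-1}$ contains $X_i$ and all earlier $(X_j,U_j)$. The true value is interior, in that $\Theta$ contains a ball of fixed radius about $\theta_0$. Continuity in Assumption \ref{A2} refers to functions on the domain of $Q_i$, so it is two-sided at the ends of $\TT$. Moments above the fourth will not be used.

\section{\textbf{ESTIMATORS AND LOCAL EXPANSION}}\label{sec:est}

Let $\Sn(\theta)=n^{-1}\sum_{i=1}^n(Y_i-X_i(\tau)'\alpha)^2$. Let $\widehat\theta$ be any minimizer of $\Sn$ over $\Theta$, and $\widetilde\theta$ any minimizer subject to (\ref{conti}).\footnote{One may confine $\widehat\tau$ to the observed $Q_i$ in $\TT$. Moving $\widehat\tau$ down to the nearest observation leaves $\Sn$ unchanged, and by Proposition \ref{prop}(a) that observation is in $\TT$ with probability tending to one.} Set $b=n^{(2\varphi-1)/3}$ and define
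\[
\G_n(h,g)=n\big\{\Sn(\alpha_0+n^{-1/2}h,\ \tau_0+bg)-\Sn(\alpha_0,\tau_0)\big\}.
\]
In these coordinates the estimators are denoted by $(\widehat h,\widehat g)$ and $(\widetilde h,\widetilde g)$. With $B_n=n^{-1/2}\sum_i\mathbf{X}_iU_i$, put
\[
\HH_n(h)=h'Mh-2h'B_n,\qquad \LL_n(g)=\G_n(0,g).
\]
To describe their limits, let $B\sim\mathcal{N}(0,\Omega)$, let $W$ be an independent two-sided standard Brownian motion, and put
\[
\HH(h)=h'Mh-2h'B,\qquad
\LL(g)=2d_{30}\sqrt{\frac{\sigma^2(\tau_0)f(\tau_0)}{3}}\,W(g^3)+\frac{d_{30}^2f(\tau_0)}{3}|g|^3.
\]

\begin{proposition}\label{prop}
Under Assumptions \ref{A1}, \ref{A2} and \textbf{C},
\begin{itemize}
\item[(a)] $\sup\{\|h\|+|g|:\ \tau_0+bg\in\TT,\ \G_n(h,g)\le0\}=O_p(1)$;
\item[(b)] $\G_n(h,g)=\HH_n(h)+\LL_n(g)+o_p(1)$ uniformly on bounded sets;
\item[(c)] $(B_n,\LL_n)\Rightarrow(B,\LL)$.
\end{itemize}
\end{proposition}

Part (a) applies to both estimators, because $\theta_0$ is feasible in both problems.

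\section{\textbf{TESTING CONTINUITY}}\label{sec:test}

\subsection{Test Statistic}

The statistic of HLLS is
\[
T_n=n\,\frac{\Sn(\widetilde\theta)-\Sn(\widehat\theta)}{\Sn(\widehat\theta)}.
\]
Let $h_1,h_2,h_3$ be the blocks of $h$ that perturb $\delta_1,\delta_2,\delta_3$. Let $S$ be the selection matrix with $Sh=h_2$, and let $\mathcal{H}=\{h\in\mathbb{R}^{2d}:h_2=0\}$.

\begin{theorem}[HLLS, Theorem 2]\label{main}
Under Assumptions \ref{A1}, \ref{A2} and \textbf{C},
\begin{equation}\label{limit}
T_n\tod T=\Big(\min_{h\in\mathcal{H}}\HH(h)-\min_{h\in\mathbb{R}^{2d}}\HH(h)-\min_{g\in\mathbb{R}}\LL(g)\Big)\Big/\sigma^2.
\end{equation}
\end{theorem}

\begin{remark}
HLLS express the three minima through $\mathbb{K}(h,g,\ell)=\HH(R'\ell)+\HH(h)+\LL(g)$, where
\[
R\mathbf{X}_i=\big(X_i',\ (Q_i-\tau_0)\I_i(\tau_0),\ -\kappa\I_i(\tau_0)\big)'.
\]
The range of $R'$ is $\mathcal{H}$ for every $\kappa\ne0$, so their limit is (\ref{limit}). They print $\kappa=\beta_{30}+\delta_{30}$, which has to be replaced when it vanishes. Differentiating the kink in $\tau$ gives $\kappa=\delta_{30}$, and (\ref{limit}) holds for every $\beta_0$.
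\end{remark}

The limit has a closed form. Completing the square in $\HH$ and substituting $s=d_{30}^2f(\tau_0)g^3/3$ in $\LL$ give
\begin{equation}\label{closed}
\sigma^2T\overset{d}{=}\psi'(SM^{-1}S')^{-1}\psi+\sigma^2(\tau_0)\,\xi,
\end{equation}
where $\psi=SM^{-1}B$ and $\xi=\max_s(2W(s)-|s|)$ are independent. The first term is absent if $d=2$. The variable $\xi$ has distribution function $(1-e^{-x/2})^2$, $x\geq0$, and is familiar from inference on $\tau_0$; see Hansen (2000) and Hidalgo \textit{et al.} (2019, Proposition 2). In particular, if $E(U_i^2|X_i)=\sigma^2$, the limit is the pivotal variable $\chi^2_{d-2}+\xi$.

Proposition \ref{prop} also gives the law of the unconstrained estimator.

\begin{theorem}[HLLS, Theorem 1]\label{lse}
Under Assumptions \ref{A1}, \ref{A2} and \textbf{C},
\[
\big(n^{1/2}(\widehat\alpha-\alpha_0),\ n^{(1-2\varphi)/3}(\widehat\tau-\tau_0)\big)\tod\big(M^{-1}B,\ \operatorname*{argmin}_g\LL(g)\big),
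\]
and the two components of the limit are independent.
\end{theorem}

The ``argmax'' printed in HLLS should be read as ``argmin'', since $\LL$ is unbounded above.

\subsection{Bootstrapping the Test}

Let $\{\eta_i\}$ be \textit{i.i.d.} and independent of the data, with mean zero, unit variance and a finite fourth moment. Let $T_n^*$ be the statistic computed from $X_i$ and
\[
Y_i^*=X_i(\widetilde\tau)'\widetilde\alpha+\big(Y_i-X_i(\widehat\tau)'\widehat\alpha\big)\eta_i.
\]

\begin{theorem}[cf.\ HLLS, Theorem 4]\label{boot}
Under Assumptions \ref{A1}, \ref{A2} and \textbf{C}, the law of $T_n^*$ given the data converges weakly, in probability, to that of $T$. If $d>2$ or $\sigma^2(\tau_0)>0$, the distribution functions converge uniformly, in probability.
\end{theorem}

HLLS state the uniform convergence without this proviso. In the remaining case $T=0$ by (\ref{closed}), and we claim only weak convergence.

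\section{\textbf{CONCLUSION}}

The null theory of the continuity test follows from one lower bound and one expansion. The proof also explains the two terms of (\ref{closed}). The restriction $\delta_2=0$ produces an ordinary quadratic form. The restriction $\delta_1+\delta_3\tau=0$ leaves the coefficients locally free but freezes the threshold, and so produces the Brownian term. We have not revisited the risk bound of HLLS or their result on power, which do not depend on the null limit.

\appendix

\section{\textbf{PROOFS OF MAIN THEOREMS}}

We take $\tau_0=0$. Translating $Q_i$ is an invertible linear change of the regressors that preserves the assumptions, $\delta_2$, $\delta_3$, the restriction (\ref{conti}) and all sums of squares. Note that
\begin{equation}\label{scale}
b\to0,\qquad 1\le nb\to\infty,\qquad |\delta_{30}|\,b=|d_{30}|(nb)^{-1/2}.
\end{equation}
Put $F_i=\|X_i\|(1+|U_i|)\ge1$ and $\mu(I)=EF_i^4\I\{Q_i\in I\}$. The measure $\mu$ is finite and atomless, and has a bounded density near $0$. Hence $\mu([-t,t])\le Ct$ for all $t>0$.

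\subsection{\textbf{Proof of Proposition \ref{prop}}}\label{pf:prop}

Since $X_i'\delta_0=\delta_{30}Q_i$, the regression function at $(h,g)$ exceeds the true one by
\[
\Delta_i(h,g)=n^{-1/2}X_i(bg)'h-r_i(g),\qquad r_i(g)=\delta_{30}Q_i\{\I_i(0)-\I_i(bg)\}.
\]
Regard $\Delta$, $r$ and $U$ as vectors in $\mathbb{R}^n$, and let
\[
A_n(g)=\|r(g)\|^2,\qquad N_n(g)=r(g)'U,\qquad B_n(g)=n^{-1/2}\sum_iX_i(bg)U_i.
\]
Then $B_n(0)=B_n$, and we have the identities
\begin{equation}\label{ident}
\G_n(h,g)=\|\Delta(h,g)\|^2-2h'B_n(g)+2N_n(g),\qquad \LL_n=A_n+2N_n.
\end{equation}
Also $EA_n(g)=d_{30}^2b^{-3}\big|\int_0^{bg}t^2f(t)dt\big|$. Put $a=d_{30}^2f(0)/3$. As $f$ is continuous and positive at $0$ and $\TT$ is bounded,
\begin{equation}\label{drift}
EA_n(g)\to a|g|^3\ \text{ locally uniformly},\qquad EA_n(g)\ge c|g|^3\ \text{ for } bg\in\TT.
\end{equation}

\medskip\noindent\textbf{Fluctuations.}
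Let $\nu_n$ be either $N_n$ or $A_n-EA_n$, and let $\osc_G$ denote the oscillation over an interval $G$. Between $g_1$ and $g_2$, the increments of $B_n(\cdot)$ and $\nu_n$ are centered sums over $\{i:bg_1<Q_i\le bg_2\}$. Their summands are $-X_iU_i$, $\delta_{30}Q_iU_i$ or $\delta_{30}^2Q_i|Q_i|$. The first is bounded by $F_i$. By (\ref{scale}), the other two are bounded by $CK(nb)^{-1/2}F_i$ when $|Q_i|\le Kb$. Lemma \ref{lem} therefore gives
\begin{align}
\|\osc_GB_n\|_4&\le C\big\{n^{-1/2}+\mu(bG)^{1/2}\big\},\label{oscB}\\
\|\osc_G\nu_n\|_4&\le CK\big\{(nb)^{-1/2}+(\mu(bG)/b)^{1/2}\big\}\quad\text{if }G\subset[-K,K].\label{oscN}
\end{align}
Since $E\|B_n\|^2=\operatorname{tr}\Omega$, (\ref{oscB}) shows that $\sup_{g\in\mathbb{R}}\|B_n(g)\|=O_p(1)$, and that $B_n(g)=B_n+o_p(1)$ uniformly on bounded sets. Since $\nu_n(0)=0$, (\ref{oscN}) gives $\|\sup_{|g|\le K}|\nu_n(g)|\|_4\le CK^{3/2}$ for all $K\ge1$. Taking $K=2^k$,
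\begin{equation}\label{weight}
\Big\|\sup_{g\in\mathbb{R}}\frac{|\nu_n(g)|}{1+g^2}\Big\|_4\le C\sum_{k\ge0}2^{3k/2-2k}<\infty.
\end{equation}

\medskip\noindent\textbf{Part (a).}
Let $\mathcal{O}$ be the complement of $[\min\TT,\max\TT]$. The matrix $E\mathbf{X}_i\mathbf{X}_i'\I\{Q_i\in\mathcal{O}\}$ is positive definite. Indeed, let $(u',v')'$ be a null vector. Then $X_i'u=0$ a.s.\ on $\{Q_i<\min\TT\}$, so $u=0$ by Assumption \ref{A2}. Hence $X_i'v=0$ a.s.\ on $\{Q_i>\max\TT\}$. This forces $v=0$, as $f(t)$ and $Var(X_{i2}|Q_i=t)$ are positive on an interval just above $\max\TT$.

If $Q_i\in\mathcal{O}$ and $bg\in\TT$, then $\Delta_i(h,g)=n^{-1/2}\mathbf{X}_i'h$, which is free of $g$. Keep only these terms of $\|\Delta\|^2$ and apply the ergodic theorem. With probability tending to one, $\|h\|\le C\|\Delta(h,g)\|$ for all $h$ and all such $g$. By the triangle inequality, also
\[
\|r(g)\|\le\|\Delta(h,g)\|+\|h\|\Big(\frac2n\sum_i\|X_i\|^2\Big)^{1/2}\le C\|\Delta(h,g)\|.
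\]
Thus $\|\Delta(h,g)\|^2\ge c\{\|h\|^2+A_n(g)\}$. Inserting this in (\ref{ident}), and using (\ref{drift}) and (\ref{weight}), we obtain the global bound
\begin{equation}\label{global}
\G_n(h,g)\ge c\big(\|h\|^2+|g|^3\big)-O_p(1)\big(1+\|h\|+g^2\big),
\end{equation}
where the $O_p(1)$ term does not depend on $(h,g)$. The right side is positive outside a ball of radius $O_p(1)$, which proves (a).

\medskip\noindent\textbf{Part (b).}
Let $\|h\|,|g|\le K$, and let $x(h)$ be the vector with entries $n^{-1/2}\mathbf{X}_i'h$. Only observations with $|Q_i|\le Kb$ can change regime, so
\begin{equation}\label{near}
\|\Delta(h,g)-x(h)+r(g)\|\le K\epsilon_n,\qquad |x(h)'r(g)|\le K\epsilon_n\|r(g)\|,
\end{equation}
where $\epsilon_n^2=n^{-1}\sum_i\|\mathbf{X}_i\|^2\I\{|Q_i|\le Kb\}$ has mean $O(b)$. Moreover $\sup_{|g|\le K}\|r(g)\|=O_p(1)$. By the ergodic theorem, uniformly on bounded sets,
\begin{equation}\label{inner}
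\Delta(h,g)'\Delta(\bar h,\bar g)=h'M\bar h+r(g)'r(\bar g)+o_p(1).
\end{equation}
Take $(\bar h,\bar g)=(h,g)$ and substitute in (\ref{ident}).

\medskip\noindent\textbf{Part (c).}
Cut $[-K,K]$ into $m$ equal intervals $G$. For large $n$, (\ref{oscN}) gives
\[
E\max_G(\osc_G\nu_n)^4\le C_K\,m\big\{(nb)^{-2}+m^{-2}\big\}.
\]
Letting $n\to\infty$ and then $m\to\infty$ shows that $\nu_n$ is asymptotically equicontinuous. It remains to find the finite-dimensional limits.

By (\ref{mom}) and (\ref{scale}), $Var\,A_n(g)\le CnEr_i(g)^4=O((nb)^{-1})$, so $A_n(g)\topr a|g|^3$. A linear combination of $B_n$ and finitely many $N_n(g_j)$ is the sum of the martingale differences
\[
\zeta_i=\Big(n^{-1/2}\lambda'\mathbf{X}_i+\sum_jc_jr_i(g_j)\Big)U_i,
\]
and likewise $nE\zeta_i^4=O((nb)^{-1})$. Since $f$ and $\sigma^2(\cdot)=V_{11}(\cdot)$ are continuous at $0$,
\[
nE\zeta_i^2\to \omega=\lambda'\Omega\lambda+a\sigma^2(0)\sum_{j,k:\,g_jg_k>0}c_jc_k\min(|g_j|,|g_k|)^3.
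\]
Here the cross terms between $\mathbf{X}_i$ and $r_i$ disappear because they are $O(n^{1/2}(nb)^{-1/2}b)=O(b^{1/2})$. By (\ref{mom}), $Var\sum_i\zeta_i^2\le CnE\zeta_i^4\to0$. Thus $\sum_i\zeta_i^2\topr \omega$ and $E\max_i\zeta_i^4\to0$. Under these two conditions the martingale central limit theorem (McLeish, 1974, Theorem 2.3) gives $\sum_i\zeta_i\tod\mathcal{N}(0,\omega)$, the case $\omega=0$ being trivial. Hence $(B_n,N_n(g))\Rightarrow(B,\sqrt{a\sigma^2(0)}\,W(g^3))$, and (c) follows by the symmetry of $W$.\hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{main}}}\label{pf:main}

Suppose that two random functions differ by $o_p(1)$ uniformly on bounded sets, and that each has an $O_p(1)$ minimizer. Evaluating each at the other's minimizer shows that their minima differ by $o_p(1)$. We use this twice. The boundary of $\Theta$ plays no role, since any bounded set of $(h,g)$ corresponds to points of $\Theta$ for large $n$.

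By Proposition \ref{prop}(a), the points $(\widehat h,\widehat g)$ and $(\widetilde h,\widetilde g)$ are $O_p(1)$, and so is any minimizer of $\LL_n=\G_n(0,\cdot)$ over $\{g:bg\in\TT\}$. The minimizers of $\HH_n$ over $\mathbb{R}^{2d}$ and over $\mathcal{H}$ are linear in $B_n$, hence also $O_p(1)$. Part (b) therefore gives
\[
\G_n(\widehat h,\widehat g)=\min\HH_n+\min\LL_n+o_p(1).
\]

For $h$ in a bounded set and large $n$, the restriction (\ref{conti}) is equivalent to
\[
h\in\mathcal{H}\qquad\text{and}\qquad g=g_n(h):=-\frac{h_1}{(n^{1/2}\delta_{30}+h_3)\,b}.
\]
By (\ref{scale}), $n^{1/2}|\delta_{30}|b=|d_{30}|b^{-1/2}\to\infty$. So $g_n(h)\to0$ uniformly on bounded sets, and $\LL_n(g_n(h))=o_p(1)$ uniformly there by part (c). Part (b) now reads $\G_n(h,g_n(h))=\HH_n(h)+o_p(1)$, whence
\[
\G_n(\widetilde h,\widetilde g)=\min_{\mathcal{H}}\HH_n+o_p(1).
\]

Next, $\Sn(\widehat\theta)=n^{-1}\sum_iU_i^2+n^{-1}\G_n(\widehat h,\widehat g)\topr\sigma^2>0$. Consequently
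\begin{equation}\label{rep}
\sigma^2T_n=\min_{\mathcal{H}}\HH_n-\min\HH_n-\min\LL_n+o_p(1).
\end{equation}
By part (c), $(B_n,\min_{|g|\le K}\LL_n)\tod(B,\min_{|g|\le K}\LL)$ for every $K$. The truncation can be removed, because the minimizers of $\LL_n$ are $O_p(1)$ and $\LL(g)\to\infty$ a.s.\ as $|g|\to\infty$. The continuous mapping theorem gives (\ref{limit}).\hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{lse}}}

By Proposition \ref{prop}, $(\widehat h,\widehat g)=O_p(1)$ and $\G_n(h,g)\Rightarrow\HH(h)+\LL(g)$. The limit is continuous and has an a.s.\ unique minimizer. Indeed, $\HH$ is strictly convex, and $\LL$ is either a time-changed Brownian motion with drift or $a|g|^3$. Under these conditions the minimizers converge in distribution (van der Vaart and Wellner, 1996, Theorem 3.2.2).\hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{boot}}}

We work under the joint law of the data and the multipliers. Appending an independent \textit{i.i.d.} sequence does not increase $\rho_m$, as one sees by conditioning on the data. So $\{X_i,U_i\eta_i\}$ satisfies every condition used above, with the same $M$, $\Omega$, $\sigma^2$ and $\sigma^2(\cdot)$. A superscript $\eta$ marks quantities computed from the responses $\mathbf{X}_i'\alpha_0+U_i\eta_i$. We first show that $T_n^*=T_n^\eta+o_p(1)$.

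With $\widehat\Delta=\Delta(\widehat h,\widehat g)$ and $\widetilde\Delta=\Delta(\widetilde h,\widetilde g)$, we have
\[
Y_i^*=\mathbf{X}_i'\alpha_0+U_i\eta_i+e_i,\qquad e_i=\widetilde\Delta_i-\widehat\Delta_i\eta_i.
\]
Here $\|e\|=O_p(1)$, by (\ref{inner}) and the conditional Markov inequality. The bootstrap criterion, still centered at $\theta_0$, is $\G_n^*=\G_n^\eta-2\Delta'e$. As $2|\Delta'e|\le\|\Delta\|^2/2+2\|e\|^2$, the proof of (\ref{global}), and so of part (a), applies to $\G_n^*$.

Now let $\|h\|,|g|\le K$. Since $\widetilde g=o_p(1)$, we have $A_n(\widetilde g)=o_p(1)$, and (\ref{inner}) gives $\Delta'\widetilde\Delta=h'M\widetilde h+o_p(1)$ uniformly. Also $\sum_i\Delta_i\widehat\Delta_i\eta_i=o_p(1)$ uniformly. To see this, use (\ref{near}) to replace $\Delta$ by $x(h)-r(g)$, and condition on the data. The vector $n^{-1/2}\sum_i\mathbf{X}_i\widehat\Delta_i\eta_i$ has second moment at most $\|\widehat\Delta\|^2\max_i\|\mathbf{X}_i\|^2/n=o_p(1)$. On each side of $g=0$, the sums $\sum_ir_i(g)\widehat\Delta_i\eta_i$ are partial sums of independent centered terms ordered by $|Q_i|$. Their total variance is at most $CK^2\|\widehat\Delta\|^2/(nb)$, so Kolmogorov's inequality applies. Therefore, uniformly on bounded sets,
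\[
\G_n^*(h,g)=\HH_n^\eta(h-\widetilde h)-\HH_n^\eta(-\widetilde h)+\LL_n^\eta(g)+o_p(1).
\]
Repeat the derivation of (\ref{rep}). The shift by $\widetilde h\in\mathcal{H}$ affects neither minimum, the constant $\HH_n^\eta(-\widetilde h)$ cancels, and the denominator again tends to $\sigma^2$. Hence $T_n^*=T_n^\eta+o_p(1)$.

To pass to the conditional law, we use the two-copy device of Hoeffding (1952). Let $\bar T_n^*$ be computed from an independent copy $\{\bar\eta_i\}$. In the proof of part (c), let $\zeta_i$ be the sum of one term in $U_i\eta_i$ and one in $U_i\bar\eta_i$. The cross moments vanish, so $(T_n^*,\bar T_n^*)$ converges in distribution to two independent copies of $T$. For bounded continuous $\phi$, the variable $E(\phi(T_n^*)|\text{data})$ thus has mean tending to $E\phi(T)$ and second moment $E\phi(T_n^*)\phi(\bar T_n^*)\to(E\phi(T))^2$. It therefore converges in probability to $E\phi(T)$. If $d>2$ or $\sigma^2(0)>0$, the law of $T$ is continuous by (\ref{closed}), and P\'olya's theorem gives uniformity.\hfill$\blacksquare$

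\section{\textbf{AUXILIARY LEMMA}}\label{app:lem}

Let $Z_i=z(X_i,U_i)$ be real valued. Under the mixing condition of Assumption \ref{A1},
\begin{equation}\label{mom}
Var\sum_{i=1}^nZ_i\le CnEZ_1^2,\qquad
E\Big|\sum_{i=1}^n(Z_i-EZ_i)\Big|^4\le C\big\{(nEZ_1^2)^2+nEZ_1^4\big\},
\end{equation}
where $C$ depends only on $\{\rho_m\}$. The first bound is immediate from $\sum_m\rho_m<\infty$. The second is the Rosenthal inequality of Shao (1995, Theorem 1.1, with $q=4$), for which $\sum_k\rho_{2^k}^{1/2}<\infty$ suffices. For an interval $I$, let
\[
J_n(I)=\sum_{i=1}^n\big(Z_i\I\{Q_i\in I\}-EZ_i\I\{Q_i\in I\}\big),\qquad
\bar J_n(I)=\sup_t\big|J_n(I\cap(-\infty,t])\big|.
\]

\begin{lemma}\label{lem}
If $|Z_i|\le F_i$, then $\|\bar J_n(I)\|_4\le C\{1+(n\mu(I))^{1/2}\}$ for every $n$ and every interval $I\subset\mathbb{R}$, where $C$ depends only on $\{\rho_m\}$.
\end{lemma}

\noindent\textbf{Proof.}
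For $k\ge0$, let $m_k$ be the supremum of $\|\bar J_n(I)\|_4$ over intervals with $n\mu(I)\le2^k$. Since $F_i\ge1$, (\ref{mom}) gives $\|J_n(I)\|_4\le C2^{k/2}$ for these intervals. If $n\mu(I)\le1$, then $\bar J_n(I)\le\sum_iF_i\I\{Q_i\in I\}+1$, and the sum has mean at most one. So $m_0\le C$, again by (\ref{mom}).

Split an interval $I$ into a left part $I_1$ and a right part $I_2$ of equal $\mu$-measure. Then
\[
\bar J_n(I)\le|J_n(I_1)|+\big\{\bar J_n(I_1)^4+\bar J_n(I_2)^4\big\}^{1/4},
\]
so that $m_{k+1}\le C2^{k/2}+2^{1/4}m_k$. As $2^{1/4}<2^{1/2}$, iteration gives $m_k\le C2^{k/2}$. Take the least $k\ge0$ with $n\mu(I)\le2^k$.\hfill$\blacksquare$

\section*{\textbf{REFERENCES}}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \textit{Annals of Statistics} 21, 520--533.
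\item Chan, K. S. and R. S. Tsay (1998). Limiting properties of the least squares estimator of a continuous threshold autoregressive model. \textit{Biometrika} 85, 413--426.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \textit{Annals of Mathematical Statistics} 25, 573--578.
\item Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. \textit{Annals of Statistics} 3, 49--83.
\item Hansen, B. E. (2000). Sample splitting and threshold estimation. \textit{Econometrica} 68, 575--603.
\item Hansen, B. E. (2017). Regression kink with an unknown threshold. \textit{Journal of Business \& Economic Statistics} 35, 228--240.
\item Hidalgo, J., H. Lee, J. Lee and M. H. Seo (2023). Minimax risk in estimating kink threshold and testing continuity. \textit{Advances in Econometrics} 45A, 233--259. arXiv:2203.00349.
\item Hidalgo, J., J. Lee and M. H. Seo (2017). Robust inference and testing of continuity in threshold regression models. STICERD Econometrics Paper 590.
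\item Hidalgo, J., J. Lee and M. H. Seo (2019). Robust inference for threshold regression models. \textit{Journal of Econometrics} 210, 291--309.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Annals of Mathematical Statistics} 23, 169--192.
\item Kim, J. and D. Pollard (1990). Cube root asymptotics. \textit{Annals of Statistics} 18, 191--219.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \textit{Annals of Probability} 2, 620--628.
\item M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 35, 299--314.
\item Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. \textit{Annals of Probability} 23, 948--965.
\item van der Vaart, A. W. and J. A. Wellner (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
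\end{list}

\end{document}
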